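# The Equitable Traveling Salesman Problem on complete graphs: strong NP-hardness and a cost threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Traveling Salesman Problem; Computational complexity; Exact algorithms

**Abstract.** The Equitable Traveling Salesman Problem (ETSP) seeks a Hamiltonian cycle whose two perfect matchings differ as little as possible in cost. It is known to be NP-hard on complete graphs with exponentially large costs. We study complete graphs with an even number $n$ of vertices and integer costs between $0$ and $W$. For every fixed $\varepsilon>0$, the problem is shown to be NP-hard for metric costs with $W\le n^{1+\varepsilon}$. For $W\le n^{4/3}$ we solve it in time $2^{O(W/n)}n^{O(1)}$, which is polynomial when $W=O(n\log n)$. For large $n$ and $W\le n^{4/3}$, the largest possible optimum value is exactly $\lfloor 2W/(n-1)\rfloor$. Moreover, for large $n$, a tour with two equally expensive matchings is guaranteed if and only if $W<n/2$. For arbitrary $W$, a difference of at most $(2+o(1))W/n$ can be achieved in polynomial time.

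## 1. Introduction

Let $G=(V,E)$ be a complete graph with an even number $n\ge4$ of vertices and costs $d(u,v)\in\{0,1,\dots,W\}$, where $W\ge1$. A *tour* is a Hamiltonian cycle whose edges are colored alternately blue and red. Its *value* is the cost of the blue edges minus the cost of the red edges, and it is *equitable* if its value is $0$. The Equitable Traveling Salesman Problem (ETSP) asks for a tour of minimum absolute value. We denote this minimum by OPT. Adding a constant to all costs does not change the value of any tour.

The problem was studied by Kinable, Smeulders, Delcour, and Spieksma (2017), who picture two travelers taking turns at pedaling a bike. In these terms, we ask how unequal the two efforts can be forced to be, and when the fairest route is hard to find.

Two earlier results concern the extremes of the cost range. Kinable et al. (2017, Theorem 2) prove that the ETSP is NP-hard on complete graphs. Their reduction uses distinct powers of two as costs, so it does not exclude a pseudo-polynomial algorithm. Ophelders, Lambers, Spieksma, and Vredeveld (2021) prove that an equitable tour always exists when $W=1$ and $n\ge6$. We are not aware of results for the range in between.

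Several of our tools originate in work on related problems. Gutin and Patel (2016) use cost differences on four vertices, together with vertex potentials, to find TSP tours that beat the average. Disjoint local switches are used to correct sums in zero-sum Ramsey theory; see Colucci and D'Emidio (2025) and Katz, Lian, Malekshahian, and Shapiro (2025). Reserving a flexible structure for a final correction is the absorbing idea of Rödl, Ruciński, and Szemerédi (2006). We also borrow maximal sets with distinct subset sums from additive combinatorics (see Chang, 2002), and our merging step resembles the differencing method of Karmarkar and Karp (1982).

Our aim is to strengthen the hardness theorem of Kinable et al. to the best possible exponent of $n$ in the cost bound. We prove the following.

- The ETSP is NP-hard for metric costs with $W\le n^{1+\varepsilon}$, for each fixed $\varepsilon>0$ (Theorem 1).
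- For $W\le n^{4/3}$ it is solvable in time $2^{O(W/n)}n^{O(1)}$ (Theorem 14). Hence $\varepsilon$ cannot be taken to be $0$, unless P = NP.
- For large $n$ and $W\le n^{4/3}$, the largest possible value of OPT is $\lfloor 2W/(n-1)\rfloor$ (Theorem 11). For large $n$, this extends the theorem of Ophelders et al. from $W=1$ to $W=n/2-1$, which is best possible.
- For arbitrary $W$, a tour of absolute value at most $(2+o(1))W/n$ can be found in polynomial time (Theorem 7).

Section 2 contains the hardness proof. Section 3 develops a procedure that completes a partial solution to a tour of prescribed value. We use it in Section 4 to bound OPT, and in Section 5 to obtain the exact algorithm. Section 6 concludes.

## 2. Complexity analysis

For a fixed $\varepsilon>0$, consider the following problem, which we call $\varepsilon$-ETSP.

**Input:** a complete graph with an even number $n$ of vertices, and positive integer costs of at most $n^{1+\varepsilon}$ that satisfy the triangle inequality.

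**Goal:** decide whether there is an equitable tour.

**Theorem 1.** *For every $\varepsilon>0$, $\varepsilon$-ETSP is NP-complete. In particular, the ETSP is strongly NP-hard on complete graphs.*

**Proof.** Membership in NP is clear. We reduce from Directed Hamiltonian Path (Garey & Johnson, 1979), using the standard splitting of vertices. Let $H$ be a loopless digraph on $\{1,\dots,m\}$, with $m\ge2$, and put $n=(4m)^{\lceil1/\varepsilon\rceil}$. Take vertices $s,v_0,\dots,v_{n-2}$, and give $v_2,\dots,v_{2m+1}$ the additional names $1^-,1^+,\dots,m^-,m^+$. Set

- $d(i^-,i^+)=1$ for each vertex $i$ of $H$;
- $d(i^+,j^-)=-1$ for each arc $(i,j)$ of $H$;
- $d(s,v_j)=(2m-1)j$ for $0\le j\le n-2$.

All other costs are $0$. Adding $2mn+1$ to every cost gives costs in $[2mn,4mn]$. These satisfy the triangle inequality and are at most $n^{1+\varepsilon}$. Since tour values are unaffected, we argue with the unshifted costs.

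Suppose that $i_1,\dots,i_m$ is a Hamiltonian path of $H$. Visit $s,v_0,i_1^-,i_1^+,\dots,i_m^-,i_m^+$, then the remaining vertices with $v_1$ last, and return to $s$. The two edges at $s$ contribute $\pm(2m-1)$ to the value, and the other edges together also contribute $\pm(2m-1)$. Interchanging $v_0$ and $v_1$ negates the first contribution and preserves the second. Thus one of these two tours is equitable.

Conversely, consider an equitable tour. The edges at $s$ contribute at least $2m-1$ in absolute value. Every other edge of nonzero cost has cost $\pm1$ and joins two of the $2m$ vertices $i^\pm$. On these vertices the tour induces disjoint paths, and hence at most $2m-1$ edges. It must therefore induce a single path, whose costs alternate between $1$ and $-1$.

If the end edges of this path have cost $1$, its edges of cost $-1$ describe a Hamiltonian path of $H$. Otherwise, its $m-1$ edges of cost $1$ cover its inner vertices, so its ends are $i^+$ and $i^-$ for some $i$. Its edges of cost $-1$ then describe a Hamiltonian cycle of $H$. In both cases $H$ has a Hamiltonian path. □

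Tour values are integers. Hence, unless P = NP, no polynomial-time algorithm always finds a tour of absolute value less than $\mathrm{OPT}+W/n^{1+\varepsilon}$.

The next sections work with the following partial solutions.

**Definition 2.** An *alternating forest* is a collection of vertex-disjoint paths whose edges are colored blue and red, with adjacent edges colored differently. An *even path* is such a path with an even number of edges; a single vertex is allowed.

## 3. A completion procedure for the ETSP

In this section, $n$ exceeds a sufficiently large absolute constant and $W\le n^3$. All asymptotic estimates are uniform in the costs, and disjoint paths are always vertex-disjoint. We put
$$t=\lceil10\log_2n\rceil,\qquad M=\lceil n^{3/4}\rceil,\qquad L=13Mt^2.$$

### 3.1. Paths and sums

Disjoint even paths $P_1,\dots,P_j$ can be *joined* without changing their colors. Orient $P_1,P_3,\dots$ to start with blue, and $P_2,P_4,\dots$ to start with red. Connect $P_i$ to $P_{i+1}$ by a blue edge for odd $i$ and by a red edge for even $i$. If $j$ is odd, the result is an even path. If the paths cover $V$, then $j$ is even, because each has an odd number of vertices. In that case one more red edge gives a tour.

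The *gain* of a quadruple $(a_1,a_2,a_3,a_4)$ of distinct vertices is
$$d(a_1,a_3)+d(a_2,a_4)-d(a_1,a_2)-d(a_3,a_4).$$
To *flip* the quadruple is to interchange $a_2$ and $a_3$; this negates its gain. If the quadruple occurs consecutively on a tour, flipping it changes the tour's value by the gain when $a_1a_2$ is blue, and by minus the gain when $a_1a_2$ is red.

For $S\subseteq V$, let $\Gamma(S)$ consist of $0$ and the gains of all quadruples in $S$. This is a symmetric subset of $[-2W,2W]$.

For a set $A$ of integers containing $0$, let $A^{[j]}$ be the set of sums of $j$ elements of $A$, with repetition allowed. These sets increase with $j$. Below, $j$ and the elements of $A$ are polynomially bounded in $n$. Hence dynamic programming computes $A^{[j]}$, with a representation of each element, in polynomial time.

A list of integers is *independent* if its sublists have pairwise distinct sums. A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$.

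**Lemma 3.** *Consider integers of absolute value at most $n^5$.*

*(a) Every list of $t$ such integers has two disjoint nonempty sublists of equal length and equal sum. They can be found in polynomial time.*

*(b) An independent list has fewer than $t$ terms. If appending $\gamma$ destroys its independence, then $\gamma$ is a signed sum of its terms.*

**Proof.** There are $2^t\ge n^{10}$ sublists, but at most $(t+1)(2tn^5+1)$ possible pairs of length and sum. Take two sublists with the same pair and delete their common positions. Enumeration takes polynomial time, since $2^t\le2n^{10}$. This proves (a) and the first part of (b). For the second part, take two distinct sublists of the extended list with equal sums. By independence, exactly one of them uses the appended term. □

### 3.2. Reduced costs

For an integer $\kappa$ and integer potentials $p(v)$, define the *reduced costs*
$$r(u,v)=d(u,v)-p(u)-p(v)+\kappa. \tag{1}$$
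For a set $F$ of colored edges, let $r(F)$ be the reduced cost of its blue edges minus that of its red edges. For a tour, the terms involving $p$ and $\kappa$ cancel, so $r(F)$ is its value. We therefore call $r(F)$ the value of $F$ in general.

The next lemma finds a small exceptional set $X$, outside which every reduced cost can be compensated by flips in many disjoint places.

**Lemma 4.** *In polynomial time one can find a partition $V=X\cup Y\cup U$, an integer $\kappa\in[-W,2W]$, potentials $p:Y\cup U\to\{0,\dots,W\}$, and symmetric sets of integers $\Gamma,R\subseteq[-4W,4W]$ containing $0$, such that:*

*(i) $|X|+|Y|\le4t^2L+3=o(n)$;*

*(ii) $r(a,b)\in R$ for all distinct $a,b\in Y\cup U$;*

*(iii) $R\subseteq\Gamma^{[2t]}$, and either $R=\{0\}$ or $\gcd(R)\le2W$;*

*(iv) $Y$ is the disjoint union of $L$ possibly empty blocks, and for each $\gamma\in\Gamma$, each block contains a family of fewer than $t$ disjoint quadruples whose gains sum to $\gamma$.*

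**Proof.** Put $V_0=V$. For $i=0,\dots,t-1$, obtain $V_{i+1}$ from $V_i$ by performing the following step $L$ times. Among the remaining vertices, greedily choose a maximal family of disjoint quadruples whose gains form an independent list. Call its vertex set a block, and delete it.

By Lemma 3(b), each family has fewer than $t$ members. Moreover, every element of $\Gamma(V_{i+1})$ is a signed sum of the gains of each of the $L$ families deleted from $V_i$. Negative signs can be removed by flipping.

We claim that for some $i<t$,
$$\Gamma(V_i)\subseteq\Gamma(V_{i+1})^{[t]}. \tag{2}$$
Otherwise, choose $\gamma_i\in\Gamma(V_i)\setminus\Gamma(V_{i+1})^{[t]}$ for each $i<t$. Lemma 3(a) gives a nontrivial signed sum of these numbers that equals $0$. If $i$ is the smallest index occurring in it, then $\gamma_i$ is a signed sum of fewer than $t$ elements of $\Gamma(V_{i+1})$. This is a contradiction.

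Fix $i$ satisfying (2), and choose distinct $u,v,z\in V_{i+1}$. Put
$$U=V_{i+1}\setminus\{u,v,z\},\qquad Y=V_i\setminus V_{i+1},\qquad X=V\setminus(Y\cup U).$$
Let $\Gamma=\Gamma(V_{i+1})$ and $R=\Gamma(V_i)^{[2]}$. Then (i) and (iv) hold by construction. Property (iii) follows from (2) and from $\Gamma(V_i)\subseteq[-2W,2W]$.

Finally, set $p(a)=d(a,u)$ and $\kappa=d(u,v)+d(u,z)-d(v,z)$. For distinct $a,b\in Y\cup U$,
$$r(a,b)=\big[d(a,b)+d(u,v)-d(a,u)-d(b,v)\big]+\big[d(b,v)+d(u,z)-d(b,u)-d(v,z)\big].$$
Both brackets belong to $\Gamma(V_i)$, which proves (ii). □

We fix this decomposition. The potentials on $X$ may be arbitrary for now, since the value of an alternating path does not depend on the potentials of its inner vertices. For $x\in X$ and $a\in U$, write
$$f_x(a)=d(x,a)-p(a)\in[-W,W].$$
A *cherry at $x$* is a path $(a,x,b)$ with $a,b\in U$, in which $ax$ is blue and $xb$ is red. Its value is $f_x(a)-f_x(b)$. A *null group* is a nonempty collection of at most $t$ disjoint cherries whose values sum to $0$.

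### 3.3. Completing a forest to a tour

**Lemma 5.** *Let $F$ be a possibly empty alternating forest with at most $M$ vertices, consisting of even paths with their ends in $Y\cup U$. Suppose we are given null groups, disjoint from each other and from $F$, that cover the vertices of $X$ outside $F$. Then, for every $\lambda\in R^{[M]}$, a tour of value $r(F)+\lambda$ can be constructed in polynomial time.*

**Proof.** We reserve paths whose values can be adjusted, build a tour with a controlled error, and then correct the error.

*Step 1: adjustable paths.* The elements of $R^{[3M]}$ have absolute value at most $12MW\le n^5$. Greedily choose a maximal independent list $\lambda_1,\dots,\lambda_h$ from this set. By Lemma 3(b), $h<t$, and every element of $R^{[3M]}$ is a signed sum of the $\lambda_j$. By Lemma 4(iii), we can write each $\lambda_j$ as a sum of at most $6Mt$ nonzero elements of $\Gamma$. This gives at most $6Mt^2$ terms in total.

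At least $L-M\ge12Mt^2$ blocks avoid $F$, so we can assign two such blocks to each term $\gamma$, using no block twice. By Lemma 4(iv), take quadruples of total gain $\gamma$ from the first block, and quadruples of total gain $-\gamma$ from the second. Concatenate all of them, append an unused vertex of $U$, and color the edges alternately. This gives an even path with fewer than $8t$ edges, so its value lies in $R^{[8t]}$.

The first edges of all quadruples on this path have the same color. Hence, on any tour containing the path in either of its two colorings, flips within the path can change the value by $\gamma$ or by $-\gamma$, as we choose.

*Step 2: building a tour.* Join each null group into one even path, adding an unused vertex of $U$ if the number of its cherries is even. By Lemma 4(ii), the resulting path has value in $R^{[t]}$. These paths and the paths of Step 1 form the *pool*.

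Call a vertex *free* if it lies neither in $F$ nor on a path of the pool. Initially only $o(n)$ vertices are not free, and all free vertices lie in $Y\cup U$. We maintain that every path of the pool is even, has its ends in $Y\cup U$, and has value in $R^{[8t]}$. In particular, its absolute value is at most $32tW\le n^5$. Apply the following operations for as long as possible.

- Suppose the pool has at least $t$ paths and there is a free vertex. Apply Lemma 3(a) to the values of $t$ of the paths, and interchange the colors on the paths of one of the two sublists. The paths of the two sublists now have total value $0$, and their number is even and between $2$ and $t$. Join them and one free vertex into a single even path, which replaces them. Its value lies in $R^{[t]}$.
- Suppose the pool has fewer than $t$ paths and there are three free vertices. Join these vertices into a new path of the pool. Its value lies in $R^{[2]}$.

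Each operation uses a free vertex, so the process stops. The first operation uses exactly one and decreases the number of paths. Since there are initially more free vertices than paths, the pool reaches a size below $t$, and afterwards its size never exceeds $t$. At the end there are at most $t$ paths in the pool and at most two free vertices.

Join these paths, the free vertices and the components of $F$ into a tour. At most $M+t+2$ edges are added, all inside $Y\cup U$. The value of the tour is therefore $r(F)+\eta$, where
$$\eta\in R^{[8t^2+M+t+2]}\subseteq R^{[2M]}.$$

*Step 3: correction.* As $\lambda-\eta\in R^{[3M]}$, we can write $\lambda-\eta=\sum_j c_j\lambda_j$ with $c_j\in\{-1,0,1\}$. Enumerating the at most $3^t=n^{O(1)}$ possibilities finds such coefficients. All paths of Step 1 are subpaths of the tour. For each $j$ and each term $\gamma$ of $\lambda_j$, use the corresponding path to change the value by $c_j\gamma$. The quadruples are disjoint and flips keep their end vertices in place, so these changes add up. The final value is $r(F)+\lambda$. □

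## 4. Bounds on the optimum value

We first construct instances with a large optimum value. We then match this bound asymptotically for arbitrary $W$, and exactly for $W\le n^{4/3}$ and large $n$.

### 4.1. A lower bound

**Theorem 6.** *For every even $n\ge4$ and every $W\ge1$, there is an instance with $\mathrm{OPT}\ge\lfloor2W/(n-1)\rfloor$.*

**Proof.** Let $g=\lfloor2W/(n-1)\rfloor$, and take vertices $s,v_0,\dots,v_{n-2}$. For $0\le i\le n-2$ we have $ig<2W$, so we can write $ig=\beta_iW+\rho_i$ with $\beta_i\in\{0,1\}$ and $0\le\rho_i<W$. Set $d(s,v_i)=\rho_i$ and $d(v_i,v_j)=|\beta_i-\beta_j|W$. Modulo $2W$,
$$d(s,v_i)\equiv ig+\beta_iW,\qquad d(v_i,v_j)\equiv\beta_iW+\beta_jW.$$
On a tour, each vertex meets one blue and one red edge, so the terms $\beta_iW$ cancel. If $sv_i$ is blue and $sv_j$ is red, the value is thus congruent to $(i-j)g$ modulo $2W$. Since $g\le|i-j|g\le2W-g$, its absolute value is at least $g$. □

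### 4.2. Arbitrary costs

**Theorem 7.** *For arbitrary $W$, a tour of absolute value at most $(2+o(1))W/n$ can be found in time polynomial in $n$ and $\log W$. The term $o(1)$ tends to $0$ as $n\to\infty$, uniformly in the costs.*

**Proof.** We may assume that $n$ is large. Rounding all costs down to multiples of $W/n^3$ changes the value of any tour by at most $W/n^2$. After rescaling, it therefore suffices to treat $W=n^3$.

Apply Lemma 4, and put $\delta=2W/(|U|-2|X|)=(2+o(1))W/n$. We choose disjoint cherries at all $x\in X$, one at a time. At each step more than $|U|-2|X|$ vertices of $U$ are unused, and $f_x$ has values in $[-W,W]$. Thus the cherry can be chosen with absolute value at most $\delta$.

While at least $t$ cherries are ungrouped, apply Lemma 3(a) to $t$ of them. Interchanging the colors in one of the two sublists gives a null group. Fewer than $t$ cherries remain. Recolor these one by one, giving each a sign opposite to that of the running total. They form a forest $F$ with $|r(F)|\le\delta$. Now apply Lemma 5 with $\lambda=0$. □

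### 4.3. Costs up to $n^{4/3}$

In the lemmas of this subsection and of Section 5, $n$ is large and $W\le n^{4/3}$. We keep the decomposition of Lemma 4, and put
$$K=\lfloor84W/n\rfloor+1=O(n^{1/3}),\qquad q=\gcd(R).$$
If $R=\{0\}$, then $q=0$, and congruence modulo $q$ means equality.

We use the following *ordering principle*. If integers in $[-B,B]$ have their sum in $[-B,B]$, then they can be ordered so that all partial sums lie in $[-B,B]$. To see this, keep choosing a term whose product with the current partial sum is nonpositive. When no such term is left, the partial sums move monotonically to the total.

The *spread* of $x\in X$ is the number $|f_x(U)|$ of distinct values of $f_x$. We call $x$ *wild* if its spread is at least $n/2$.

**Lemma 8.** *Let $s$ be wild, let $Z\subseteq V$ satisfy $|Z|\le n/4$, and let $\sigma_1,\dots,\sigma_K$ be distinct integers in $[-9W,9W]$. Then for some $i<j$ there is a cherry at $s$ of value $\sigma_i-\sigma_j$ whose ends lie outside $Z$.*

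**Proof.** The set $A=f_s(U\setminus Z)$ has at least $n/4$ elements. Its $K$ translates $A+\sigma_i$ lie in $[-10W,10W]$, while $Kn/4>21W\ge20W+1$. Hence $f_s(b)+\sigma_i=f_s(a)+\sigma_j$ for some $i<j$ and $a,b\in U\setminus Z$. As $\sigma_i\ne\sigma_j$, we have $a\ne b$. Take the cherry $(a,s,b)$. □

**Lemma 9.** *In polynomial time one can either find an equitable tour, or establish all of the following:*

*(a) $X$ contains exactly one wild vertex $s$;*

*(b) every other vertex of $X$ has spread less than $K$;*

*(c) every multiple of $q$ in $[-4W,4W]$ belongs to $R^{[K]}$.*

**Proof.** We choose disjoint cherries successively, using only $o(n)$ vertices in total. Null groups can be obtained in three ways.

1. If $x$ is not wild, two unused vertices of $U$ have the same $f_x$-value. This gives a cherry of value $0$ at $x$.
2. Let $s$ be wild, and let $x\ne s$ be such that $f_x$ takes distinct values $\sigma_i=f_x(a_i)$ on unused vertices $a_1,\dots,a_K$. Lemma 8 gives a cherry at $s$ of value $\sigma_i-\sigma_j$ that avoids these vertices and all used ones. Together with $(a_j,x,a_i)$ it forms a null group.
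3. Let $s,x,y$ be distinct wild vertices. Greedily choose distinct unused vertices $a_1,b_1,\dots,a_K,b_K$ of $U$ such that the numbers $\sigma_i=f_x(a_i)+f_y(b_i)$ are distinct. This is possible because $f_y$ always has $n/2-o(n)>K$ available values. Lemma 8 gives a cherry at $s$, again avoiding these vertices and all used ones, that forms a null group with $(a_j,x,a_i)$ and $(b_j,y,b_i)$.

Suppose (a) fails. The wild vertices, if there are any, can be split into pairs and at most one triple. Cover them by constructions 2 and 3. If instead (a) holds and (b) fails, start by applying construction 2 to $s$ and another vertex of spread at least $K$. In both cases, construction 1 covers the rest of $X$. Lemma 5, with $F$ empty and $\lambda=0$, gives an equitable tour.

Now suppose that (a) and (b) hold. Let $I=[-4W,4W]$, and define $B_0=\{0\}$ and $B_{j+1}=(B_j+R)\cap I$. These sets form an increasing chain, and $B_j\subseteq R^{[j]}$.

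If $|B_K|\ge K$, Lemma 8 gives a cherry $F$ at $s$ with $r(F)\in R^{[2K]}\subseteq R^{[M]}$. Cover the rest of $X$ by construction 1. Lemma 5 with $\lambda=-r(F)$ then gives an equitable tour.

If $|B_K|<K$, the chain has stabilized, so $(B_K+R)\cap I=B_K$. Every multiple of $q$ in $I$ is a sum of elements of the symmetric set $R$. By the ordering principle, its partial sums can be kept in $I$. By induction they all lie in $B_K$, which proves (c). □

We call the instance *rigid* if (a), (b) and (c) hold. For a rigid instance we now fix the potentials on $X$. Put $p(s)=\kappa$. For $x\in X\setminus\{s\}$, let $p(x)$ be $\kappa$ plus a most frequent value of $f_x$. By (b), each such $x$ satisfies
$$r(x,a)=0\quad\text{for at least }|U|/K\text{ vertices }a\in U. \tag{3}$$
We have $|p(x)-\kappa|\le W$ on $X$, $0\le p\le W$ on $Y\cup U$, and $-W\le\kappa\le2W$. It follows from (1) that every reduced cost has absolute value at most $4W$.

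A *seed* is an alternating forest without isolated vertices that has at most $K+1$ edges, exactly two of which meet $s$.

**Lemma 10.** *Let $F$ be a seed of a rigid instance, and let $\mu$ be an integer with $|\mu|\le W$ and $\mu\equiv r(F)\pmod q$. Then a tour of value $\mu$ can be constructed in polynomial time.*

**Proof.** Whenever a path of $F$ ends in $X$, extend it to an unused vertex of $U$ by an edge of reduced cost $0$. This is possible by (3), because $s$ is not an end and $|U|/K>5(K+1)$. Next, extend every path with an odd number of edges to one more unused vertex of $U$. The edge added here has reduced cost in $R$, which is a multiple of $q$. Color all new edges so that the paths remain alternating.

The resulting forest $F'$ consists of even paths with ends in $Y\cup U$. It has at most $4(K+1)$ edges and at most $5(K+1)\le M$ vertices. The number $\lambda=\mu-r(F')$ is a multiple of $q$, and $|\lambda|\le(16K+17)W$.

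If $q=0$, then $\lambda=0$. Otherwise $q\le2W$, so the largest multiple of $q$ in $[0,4W]$ is at least $2W$. Thus $\lambda$ is a sum of at most $8K+9$ multiples of $q$ from $[-4W,4W]$. By (c), and since $K^2=O(n^{2/3})$,
$$\lambda\in R^{[K(8K+9)]}\subseteq R^{[M]}.$$
The vertices of $X$ outside $F'$ are not wild, so construction 1 covers them by cherries of value $0$. Apply Lemma 5. □

**Theorem 11.** *There is a constant $n_0$ such that, for every even $n\ge n_0$ and every integer $1\le W\le n^{4/3}$, the maximum of OPT over all costs in $\{0,\dots,W\}$ equals $\lfloor2W/(n-1)\rfloor$.*

**Proof.** By Theorem 6 and integrality, it suffices to show $\mathrm{OPT}\le2W/(n-1)$. By Lemma 9, we may assume that the instance is rigid.

Suppose that $q>0$. Place the $n-1$ residues of $r(s,v)$, for $v\ne s$, on a circle of length $q$. Two of them are at distance $\mu\le q/(n-1)\le2W/(n-1)$. The corresponding two edges, suitably colored, form a seed with value congruent to $\mu$. Lemma 10 gives a tour of value $\mu$.

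Suppose that $q=0$. Then $d(a,b)=p(a)+p(b)-\kappa$ on $U$. Number the vertices of $U$ as $a_1,\dots,a_h$ in nondecreasing order of potential. We have
$$2\big(p(a_{h-1})-p(a_2)\big)\le d(a_{h-1},a_h)-d(a_1,a_2)\le W.$$
Hence $f_s(a_2),\dots,f_s(a_{h-1})$ lie in an interval of length $3W/2$. As $h=n-o(n)$, two of them differ by at most
$$\frac{3W}{2(h-3)}\le\frac{2W}{n-1}.$$
The corresponding cherry is a seed, and Lemma 10 applies again. □

Theorems 6 and 11 give the exact threshold for equitable tours.

**Corollary 12.** *Let $n\ge n_0$ be even. Every complete graph on $n$ vertices with costs in $\{0,\dots,W\}$ has an equitable tour if and only if $W\le n/2-1$.*

## 5. An exact algorithm

It remains to solve rigid instances to optimality. We first show that their optimum value is determined by the seeds.

**Lemma 13.** *For a rigid instance,*
$$\mathrm{OPT}=\min\{|\mu|:\ \mu\in\mathbb Z,\ \mu\equiv r(F)\ (\mathrm{mod}\ q)\text{ for some seed }F\}. \tag{4}$$

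**Proof.** By Theorem 11, $\mathrm{OPT}\le W$. It suffices to show that the minimum in (4) is at most OPT, since Lemma 10 then gives the reverse inequality.

Let $T$ be an optimal tour, and let $C$ consist of its two edges at $s$. Keeping the colors of $T$, choose an inclusion-minimal set $D$ of its other edges such that
$$r(C)+r(D)\equiv r(T)\pmod q.$$
If $|D|\le K-1$, then $C\cup D$ is a seed, and we are done.

Suppose that $|D|\ge K$. We order $D$ as $e_1,e_2,\dots$ and define $\sigma_1,\dots,\sigma_K\in[-9W,9W]$ as follows.

- If $q>0$, take any order, and let $\sigma_i$ be the residue of $r(\{e_1,\dots,e_i\})$ in $[0,q)$.
- If $q=0$, then $|r(D)|\le|r(T)|+|r(C)|\le9W$. Use the ordering principle with $B=9W$, and let $\sigma_i=r(\{e_1,\dots,e_i\})$.

The $\sigma_i$ are distinct. Indeed, $\sigma_i=\sigma_j$ with $i<j$ would allow us to delete $e_{i+1},\dots,e_j$ from $D$.

Apply Lemma 8 with $Z$ the set of endpoints of $e_1,\dots,e_K$. We obtain a cherry at $s$ of value $\sigma_i-\sigma_j$, for some $i<j$, that is disjoint from these edges. Together with $e_{i+1},\dots,e_j$ it forms a seed whose value is congruent to $0$. The minimum in (4) is then $0$. □

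**Theorem 14.** *On complete graphs with costs in $\{0,\dots,W\}$ and $W\le n^{4/3}$, an optimal tour can be found deterministically in time $2^{O(W/n)}n^{O(1)}$. In particular, the ETSP on complete graphs is solvable in polynomial time when $W=O(n\log n)$.*

**Proof.** Instances with $n$ below an absolute constant are solved by enumeration. Otherwise, Lemma 9 either returns an equitable tour or shows that the instance is rigid. In the latter case, by Lemmas 10 and 13, it suffices to list all values of seeds, with one seed for each value.

We use color-coding (Alon, Yuster, & Zwick, 1995). A seed has at most $k=2K+2$ vertices. In time $2^{O(k)}n^{O(1)}$ one can construct $2^{O(k)}\log n$ labelings $V\to\{1,\dots,k\}$ such that every set of at most $k$ vertices receives distinct labels under at least one of them (Naor, Schulman, & Srinivasan, 1995).

For each labeling, a dynamic program builds alternating forests with distinctly labeled vertices, one path after another. A state records:

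- the set of labels used and the current vertex;
- the color of the last edge of the current path, or that this path has no edge yet;
- the number of edges, which is at most $K+1$, and the degree of $s$;
- the value, an integer of absolute value at most $4W(K+1)$.

A transition adds a vertex with an unused label. It either extends the current path by an edge of a permitted color or, if the current path already has an edge, starts a new path. Distinct labels ensure that no vertex is repeated. The distinctly labeled seeds correspond to the reachable states in which $s$ has degree two and the current path has an edge.

There are $2^kn^{O(1)}$ states, and back-pointers recover a seed for each attainable value. Since $k=O(1+W/n)$, the claimed running time follows. □

## 6. Conclusion

On complete graphs, the ETSP is NP-hard for integer costs up to $n^{1+\varepsilon}$, for every fixed $\varepsilon>0$, and polynomially solvable for integer costs of order $n\log n$. For costs up to $n^{1+o(1)}$, Theorem 14 gives running time $2^{n^{o(1)}}$. Hardness therefore cannot extend to that range unless every problem in NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$. For large even $n$, an equitable tour is guaranteed exactly when $W<n/2$.

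The constant $n_0$ arising from the proofs is very large, and we make no claim about the practical speed of the algorithms. We leave open how small $n_0$ can be taken, and whether Theorems 11 and 14 hold without the restriction $W\le n^{4/3}$.
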